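# Limits of Computable Parameter Selection for K-Counter Rewards from LTL Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao and Kwiatkowska translate Linear Temporal Logic (LTL) specifications into rewards that depend on a counter of accepting visits. Their optimality guarantee has two parameters, a reward bound $U$ and a discount factor $\gamma$. We determine how well an algorithm can choose them from a fully known Markov decision process (MDP), when exact optimality must hold for every counter size and every nondecreasing reward schedule bounded by $U$. We consider the specification $\mathsf{GF}\,a$ and $n$-state MDPs with at most two actions per state and transition probabilities in $\{0,\frac12,1\}$. The choice $\gamma=1$, $U=2^{-n}/n$ always works. Conversely, for all large $n$, every sound algorithm returns $\gamma=1$ and $U=O(2^{-n})$ on some MDP for which *every* parameter choice works. The hidden constant depends on the algorithm. For a fixed counter size, approximating the best $U$ within $2^{\Omega(n)}$ is NP-hard.

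## 1 Introduction

LTL describes tasks whose success depends on an infinite path, whereas model-free reinforcement learning optimizes a discounted return. Translations between the two have parameters, and a poor choice makes the reward-optimal policy suboptimal for the task. Conservative choices avoid this, at the price of very long effective horizons. One would therefore like parameters that are only as conservative as the environment requires.

Shao and Kwiatkowska [2023] pursue this goal for a general reward structure. A counter, capped at $K$, records accepting visits, and the designer may assign any reward in $(0,U]$ to each counter value. They recommend increasing rewards. They propose values of $U$ and $\gamma$ based on expected visit counts and return times, and estimate these by expressions that do not involve $K$. How much could a finer analysis improve such a prescription?

In this work, we show that every sound computable prescription is, on some environments, almost as conservative as one that looks only at the number of states. This holds even with the entire transition function as input, and it happens on environments that need no caution at all. The cause is the freedom in the reward schedule. A schedule can spell out a computation, and a finite MDP can check that computation through its optimal values.

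Our contributions, for $\mathsf{GF}\,a$ and the MDPs described in the abstract, are:

1. a parameter choice, $\gamma=1$ and $U=2^{-n}/n$, that guarantees exact optimality for all $K$ and all schedules bounded by $U$;
2. a lower bound, matching up to a factor $O(n)$, for every computable rule that guarantees exact optimality for all $K$, even if only for nondecreasing schedules;
3. undecidability of whether any fixed pair $(U,\gamma)$ gives this guarantee, where for $\gamma<1$ failure can mean losing almost all satisfaction probability;
4. NP-hardness of approximating the best $U$ within $2^{\Omega(n)}$, already for constant rewards.

### Related Work

Hahn et al. [2019] and Bozkurt et al. [2020] proved that suitable parameters exist for their translations. The reward of Bozkurt et al. is the case $K=0$ of the structure studied here. Voloshin et al. [2023] bounded the error of a related reward by the number of accepting visits on failing paths, and our upper bound starts from an estimate of this kind. Alur et al. [2022] and Yang et al. [2022] proved impossibility results that arise because transition probabilities are unknown. In our setting they are known.

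A second line of work bounds how close to one a constant discount factor must be for Blackwell or average-reward optimality [Grand-Clément and Petrik, 2023; Boone, 2023; Allamigeon et al., 2026]. Its tightness examples are MDPs that really need extreme parameters. Such examples leave open whether a sharper, instance-dependent bound could recognize all the easy MDPs. We rule this out for counter rewards.

Our closest technical predecessor is Balaji et al. [2019], who simulated counter programs and max-plus circuits in MDPs to prove that finite-horizon planning is EXPTIME-complete. Lemma 1 adapts their circuit simulation, using the representation of piecewise-linear functions as differences of convex functions [Zhang et al., 2018]. Theorem 5 uses iterated tent maps, as in Telgarsky [2016]. The new ingredients are a test for computations written in a reward schedule, which is sound for arbitrary real schedules, and two constructions that turn its arbitrarily weak signal into a failure of optimality.

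## 2 Preliminaries

### 2.1 Markov Decision Processes and LTL

An MDP has finitely many states and actions, an initial state $s_0$, and a successor distribution for each available action. It is *binary* if each state has at most two actions and all probabilities lie in $\{0,\frac12,1\}$. We write $s\to\{x,y\}$ for an action that moves to $x$ and $y$ with probability $\frac12$ each, allowing $x=y$.

States labeled $a$ are *accepting*. The specification $\varphi=\mathsf{GF}\,a$ asks for infinitely many accepting visits. We write $\top$ for an accepting sink and $\bot$ for a non-accepting sink.

Let $P(s)$ be the maximal probability of satisfying $\varphi$ from $s$. We use three standard facts [Baier and Katoen, 2008, Ch. 10]:

- One deterministic memoryless policy attains $P$ from all states.
- $P(s)=\max\mathbb E[P(s')]$, where the maximum is over actions and $s'$ is the successor.
- A finite Markov chain almost surely enters a bottom strongly connected component (BSCC) and visits all its states infinitely often.

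### 2.2 The K-Counter Reward

**Definition 1** (Shao and Kwiatkowska, 2023, specialized to $\varphi$). A *schedule* is a tuple $R=(R_0,\dots,R_K)\in(0,1)^{K+1}$, extended by $R_k=R_K$ for $k>K$. After $k$ earlier accepting visits, a step from an accepting state has reward $R_k$ and discount $1-R_k$. Every other step has reward $0$ and discount $\gamma\in(0,1]$.

This is their product MDP for the deterministic automaton that records whether the last letter contained $a$. The automaton component affects neither rewards nor future transitions, so we omit it. A policy is *reward-optimal* if it is deterministic and memoryless on the product and maximizes the expected return from the initial state.

Discounting can be viewed as random stopping, so the theory of positive bounded models applies [Puterman, 1994, §7.2]. The optimal values are the least nonnegative solution of the Bellman equations, and one deterministic memoryless policy attains them everywhere. A reward-optimal policy is optimal from every product state it reaches with positive probability, so it takes a maximizing action there.

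Define the *weights* $w_k$ and *increments* $v_k$ by
$$d_k=\prod_{i<k}(1-R_i),\qquad w_k=d_kR_k,\qquad v_k=w_{k+1}-w_k .$$
Then $d_k=\sum_{i\ge k}w_i$. Let $V_k(s)$ be the optimal value after $k$ accepting visits, and put $J_k=d_kV_k$. We call $k$ the *count*. The Bellman equations become
$$J_k(s)=\begin{cases}w_k+\max\mathbb E[J_{k+1}(s')]&\text{if $s$ is accepting},\\ \gamma\max\mathbb E[J_k(s')]&\text{otherwise.}\end{cases}\tag{1}$$

### 2.3 Two-Counter Machines

A two-counter machine has instructions $1,\dots,m$, where $m\ge2$. It starts at instruction $1$ with both counters zero, and instruction $m$ halts. Every other instruction either increments a counter and jumps, or branches on whether a counter is zero and decrements it if not.

Any program without input can be effectively converted into such a machine, preserving whether it halts [Minsky, 1967]. We may assume that the machine clears both counters before halting.

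## 3 Our Construction

We first state the matching bounds. We then build circuits inside MDPs and use them to check computations. Two constructions follow, one for $U$ and one for $\gamma$. Lastly, we treat a fixed counter size. Full proofs are in Appendix A.

### 3.1 Problem Formulation

**Definition 2.** A pair $(R,\gamma)$ is *correct* for an MDP if every reward-optimal policy satisfies $\varphi$ with probability $P(s_0)$. A pair $(U,\gamma)$ is *valid* if $(R,\gamma)$ is correct for every $K$ and every nondecreasing schedule with entries at most $U$. An MDP is *benign* if $(R,\gamma)$ is correct for every $K$, every schedule and every $\gamma\in(0,1]$.

A *sound rule* is an algorithm that maps each binary MDP to a valid pair of rationals in $(0,1]^2$. Sound rules exist.

**Theorem 1 (Universal parameters).** *For every binary MDP with $n$ states, $(R,1)$ is correct for every $K$ and every schedule with entries at most $2^{-n}/n$.*

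**Example 1.** A *lottery* consists of non-accepting states $u_1,\dots,u_r$, with $u_i\to\{u_{i-1},\bot\}$ and $u_0=\top$. From $u_r$, the task is satisfied with probability $2^{-r}$, and
$$J_k(u_r)=(\gamma/2)^rd_k .$$
Let a non-accepting initial state choose between the lottery and one accepting visit followed by $\bot$. The second choice is strictly better in reward whenever $R_0>2^{-r}$, so this MDP needs $U=O(2^{-n})$.

An algorithm can easily detect the danger in this example. Our main theorem says that it must sometimes be equally cautious when there is no danger.

**Theorem 2 (Limit of computable rules).** *For every sound rule there is a constant $C$ with the following property. For every sufficiently large $n$, there is a benign binary MDP with $n$ states on which the rule returns*
$$\gamma=1\qquad\text{and}\qquad U\le C\,2^{-n}.$$

On these MDPs, $U=1$ is valid with any discount factor. Thus every sound rule sometimes underestimates the best $U$ by a factor $\Omega(2^n)$, while the rule of Theorem 1 never loses more than $n2^n$.

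*Proof sketch.* From a two-counter machine we build MDPs that are benign if it runs forever. If it halts, validity requires $\gamma=1$ and $U=O(2^{-n})$. We apply this to a machine that halts exactly when the rule returns better parameters on one of the machine's own MDPs. ∎

### 3.2 Circuits in Optimal Values

A *circuit* has layers $0,\dots,D$, with inputs in layer $0$ and one output in layer $D$. Each gate takes the sum, difference or maximum of two nodes, possibly equal, in the preceding layer.

Circuits express all functions built from integer linear forms using sums, differences, maxima, minima and absolute values. These functions are positively homogeneous. The copying gate $\max(y,y)$ lets us increase the depth freely.

**Lemma 1 (Gadgets).** *Let a circuit of depth $D$ compute $f$. Assign to each input $i$ a pair of MDP states $(p_i^+,p_i^-)$, called ports. By adding two accepting states per gate, with binary transitions, we obtain output states $o^+,o^-$ such that*
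$$J_k(o^+)-J_k(o^-)=2^{-D}f(y),\qquad y_i=J_{k+D}(p_i^+)-J_{k+D}(p_i^-).$$
*Every path from $o^\pm$ reaches a port after exactly $D$ steps. Adding a common constant to the port values at count $k+D$ adds that constant to $J_k(o^\pm)$.*

To read the schedule we use a *ladder*: $l_0=\bot$, and each $l_i$ with $i\ge1$ is accepting and moves to $l_{i-1}$. By (1),
$$J_k(l_{i+1})-J_k(l_i)=w_{k+i}.\tag{2}$$

### 3.3 Computations in Reward Schedules

Fix a machine and put $b=m+2$. Let $e_1,\dots,e_b$ be the unit vectors of $\mathbb R^b$, and let $\|\cdot\|$ be the maximum norm. Encode instruction $i$ with counter values $n_1,n_2$ as $e_i+n_1e_{m+1}+n_2e_{m+2}$. Let $c_t$ encode the configuration at time $t$. Then $c_0=e_1$, and $c_N=e_m$ if the machine halts at time $N$.

Suppose instruction $i<m$ uses the counter in coordinate $q$. If it increments and jumps to $i'$, set
$$\Phi_i(z)=z_i(e_{i'}+e_q).$$
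If it jumps to $i'$ on zero, and otherwise decrements and jumps to $i''$, set
$$\Phi_i(z)=z_ie_{i'}+\min(z_i,z_q)(e_{i''}-e_{i'}-e_q).$$
The map
$$\Phi(z)=z_{m+1}e_{m+1}+z_{m+2}e_{m+2}+\sum_{i<m}\Phi_i(z)$$
is positively homogeneous and sends $c_t$ to $c_{t+1}$ before halting. It is $2m$-Lipschitz, because each $\Phi_i$ is $2$-Lipschitz.

For $\lambda>0$, define the test
$$F_\lambda(z,z')=z'_m-2\min\bigl(\|z'-\lambda\Phi(z)\|,\ \|z'-|z'_1|e_1\|\bigr).$$
It pays for reaching the halting instruction. It charges for anything other than a scaled machine step or a restart.

**Lemma 2 (Checking).** *Let $z^0=0,z^1,z^2,\dots$ be a bounded sequence in $\mathbb R^b$, and write $F^j=F_\lambda(z^j,z^{j+1})$.*

*(a) If the machine runs forever, then $\sum_j\rho_jF^j\le0$ for every positive summable sequence with $4m\lambda\rho_{j+1}\le\rho_j$.*

*(b) Suppose it halts at time $N$, and let $\theta>0$. If $z^j=0$ for $j\le i$ and $z^{i+1+t}=\theta\lambda^{t-N}c_t$ for $0\le t\le N$, then $F^j=0$ for $j<i+N$, and $F^{i+N}=\theta$.*

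*(c) In all cases, $F^j\ge-5\|z^{j+1}\|$.*

We store the vectors $z^j$ in blocks of increments. The following lemma turns such data into a schedule.

**Lemma 3 (Realization).** *Let $0<w_0\le\dots\le w_K$ have sum at most $\frac12$. These are the first weights of a nondecreasing schedule with cap $K$ and entries at most $2w_K$. For $k\ge K$, we have $w_k\le w_K$ and $-2w_K^2\le v_k<0$.*

### 3.4 The Reward Bound

A long computation changes values by very little, so it cannot outweigh a fixed loss of satisfaction probability. We instead let it decide between two actions with the *same* optimal satisfaction probability. Only one of them exposes the agent to a later mistake.

**Definition 3 (The MDP $\mathcal A_r$).** Given $2b+1$ inputs, let $z$ be their first $b$ consecutive differences and $z'$ their last $b$. Take circuits of a common depth $D$ for
$$F_2(z,z'),\qquad F_2(0,z'),\qquad \max(z'_m,0).$$
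Attach their gadgets to the ladder ports $(l_{i+1},l_i)$, $0\le i\le2b$. Call their outputs $o^\pm$, $\hat o^\pm$ and $g^\pm$, respectively. Add a lottery of length $r$ and the following accepting states.

- A state $t^-$ with the single action $t^-\to\{g^+,u_r\}$.
- A state $t^+$ with actions *enter*, $t^+\to\{g^-,u_r\}$, and *decline*, $t^+\to\{g^+,\bot\}$.
- For each sign $\sigma$, states $x_0^\sigma,\dots,x_{2b-1}^\sigma$. Each $x_i^\sigma$ moves with equal probability to $x_{i+1}^\sigma$ and to an exit, where $x_{2b}^\sigma$ means $x_b^\sigma$. The exit is $t^\sigma$ for $i\in\{0,b\}$, $\hat o^\sigma$ for $i=1$, $o^\sigma$ for $i=b+1$, and $\bot$ otherwise.
- An initial state with actions $\sigma\in\{+,-\}$ leading to $x_0^\sigma$.

The number of states is $r$ plus a constant depending only on the machine.

**Theorem 3 (Reward bound).** *If the machine runs forever, $\mathcal A_r$ is benign. If it halts and $\theta_r:=2^{D+2-r}\le1/(500b)$, there is a nondecreasing schedule with entries at most $10\theta_r$ under which, for every $\gamma$, no reward-optimal policy is optimal for $\varphi$.*

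### 3.5 The Discount Factor

The loss in Theorem 3 can be very small. When $\gamma<1$, a different construction makes it almost total.

**Theorem 4 (Discount factor).** *From a machine and an integer $\nu\ge1$, one can compute a binary MDP $\mathcal B_\nu$ with $P(s_0)=1$ and the following properties. If the machine runs forever, $\mathcal B_\nu$ is benign. If it halts, then for every $\gamma<1$ and $U>0$ there is a nondecreasing schedule with entries at most $U$ under which every reward-optimal policy satisfies $\varphi$ with probability $2^{-\nu}$.*

*Proof sketch.* We run the test in a loop with one non-accepting step per pass. The correct action owes its advantage to a different loop, in which non-accepting steps are more frequent. For any $\gamma<1$, that advantage decays faster than the test signal. A halting computation written late enough in the schedule therefore reverses the decision. ∎

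Theorem 3 shows that, for each fixed $(U,\gamma)\in(0,1]^2$, validity for a given binary MDP is undecidable. For the experimental setting $U=0.1$, $\gamma=0.99$ of Shao and Kwiatkowska, Theorem 4 gives more. No algorithm distinguishes benign MDPs from those where a permitted schedule lowers the satisfaction probability from $1$ to $2^{-\nu}$.

### 3.6 A Fixed Counter Size

The preceding constructions use arbitrarily large $K$, and schedules whose first entries can be arbitrarily small. Without either freedom, exponential inapproximability persists for efficient algorithms.

**Theorem 5 (Constant rewards).** *There is an absolute constant $c>0$ such that, for every fixed $\nu\ge1$, it is NP-hard to distinguish the following cases for a binary MDP with $n$ states and $P(s_0)=1-2^{-\nu}$:*

1. *The MDP is benign.*
2. *For some constant schedule $R\le2^{-cn}$ and every $\gamma$, all reward-optimal policies satisfy $\varphi$ with probability $0$.*

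Constant schedules are available for every $K$, so this also covers the reward of Bozkurt et al. [2020].

## 4 Conclusion

For $\mathsf{GF}\,a$ on binary MDPs, we determined up to a factor $O(n)$ the best worst-case approximation of $U$ by a computable rule that guarantees exact optimality for all counter sizes. Every such rule must also give up discounting on non-accepting steps for some benign MDPs.

These results concern the optimal policies of the K-counter reward. They do not address the convergence of a particular learner, and they leave room for good rules on restricted classes of environments. Two questions remain: whether the factor $n$ can be removed, and what the best exponent in Theorem 5 is.

## References

- X. Allamigeon, S. Gaubert, J. Grand-Clément, R. Katz. Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295, 2026.
- R. Alur, S. Bansal, O. Bastani, K. Jothimurugan. A framework for transforming specifications in reinforcement learning. *Principles of Systems Design*, 2022.
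- C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
- N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, M. Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019.
- V. Boone. When do discounted-optimal policies also optimize the gain? arXiv:2304.08048, 2023.
- A. K. Bozkurt, Y. Wang, M. M. Zavlanos, M. Pajic. Control synthesis from linear temporal logic specifications using model-free reinforcement learning. *ICRA*, 2020.
- J. Grand-Clément, M. Petrik. Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. *NeurIPS*, 2023.
- E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, D. Wojtczak. Omega-regular objectives in model-free reinforcement learning. *TACAS*, 2019.
- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- D. Shao, M. Kwiatkowska. Sample efficient model-free reinforcement learning from LTL specifications with optimality guarantees. *IJCAI*, 2023.
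- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- C. Voloshin, A. Verma, Y. Yue. Eventual discounting temporal logic counterfactual experience replay. *ICML*, 2023.
- C. Yang, M. Littman, M. Carbin. On the (in)tractability of reinforcement learning for LTL objectives. *IJCAI*, 2022.
- L. Zhang, G. Naitzat, L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.

## A Theoretical Results: Proofs

### A.1 Proof of Theorem 1

Set $\gamma=1$ and $U=2^{-n}/n$. Call an action at $s$ *conserving* if $\mathbb E[P(s')]=P(s)$. Restricting the MDP to conserving actions leaves $P$ unchanged. Let $V^c_k$ be the optimal values of the restricted MDP. Every satisfying path has return $1$, so $V_k^c\ge P$.

*Reward-optimal policies of the restricted MDP are optimal for $\varphi$.* This holds for any schedule and starting state. Under such a policy, $P(s_t)$ is a bounded martingale. In a reachable BSCC without accepting states the return is $0$, so optimality gives $V^c=0$ there, and hence $P=0$. Stopping the martingale on entry to a BSCC shows that $P$ at the starting state is at most the probability of entering an accepting BSCC.

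*The restricted values are close to $P$.* Choose a deterministic memoryless policy $\pi$ of the restricted MDP that is optimal everywhere for the constant schedule $U$. By the preceding paragraph, it attains $P$ everywhere.

Under any schedule bounded by $U$, a path with $j$ accepting visits has return at most $1-(1-U)^j\le jU$. The first bound is its return under the constant schedule. Therefore
$$V_k^c(s)\le P(s)+U\tau(s),$$
where $\tau(s)$ is the expected time for $\pi$ to enter a BSCC.

Let $Q$ be the transition matrix of $\pi$ on its $t\le n-1$ transient states. Put $Z=\det(2I-2Q)$, with $Z=1$ if $t=0$. This is a positive integer. Since $P\in\{0,1\}$ on the BSCCs, Cramer's rule shows that $ZP$ is integer-valued. Every non-conserving action therefore satisfies
$$\mathbb E[P(s')]\le P(s)-\frac1{2Z}.$$

Let $Q_j$ be $Q$ without row and column $j$. From any state, the expected number of visits to the transient state $j$ is at most
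$$\bigl((I-Q)^{-1}\bigr)_{jj}=\frac{2^t\det(I-Q_j)}{Z}\le\frac{2^t}{Z}.$$
Here we used $\det(I-Q_j)=\exp\bigl(-\sum_{i\ge1}\operatorname{tr}(Q_j^i)/i\bigr)\le1$. Consequently $U\tau(s)\le Ut2^t/Z<1/(2Z)$.

*The restriction changes nothing.* At every count, a non-conserving action has $\mathbb E[V^c(s')]<P(s)$, while a conserving action has $\mathbb E[V^c(s')]\ge P(s)$. Thus $V^c$ solves the unrestricted Bellman equations, and so $V\le V^c$. The reverse inequality is immediate. Hence $V=V^c$, and reward-optimal policies take only conserving actions at the states they reach. The first step now applies. ∎

### A.2 Proof of Lemma 1

Identify each input node with its pair of ports. For a gate $g$ with arguments $x,y$, create accepting states $g^\pm$ with the following actions.

| Gate | Actions of $g^+$ | Action of $g^-$ |
|---|---|---|
| $x+y$ | $\{x^+,y^+\}$ | $\{x^-,y^-\}$ |
| $x-y$ | $\{x^+,y^-\}$ | $\{x^-,y^+\}$ |
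| $\max(x,y)$ | $\{x^+,y^-\}$ or $\{x^-,y^+\}$ | $\{x^-,y^-\}$ |

In $J_k(g^+)-J_k(g^-)$, the terms $w_k$ from (1) cancel. What remains is half the gate operation applied to $J_{k+1}(x^+)-J_{k+1}(x^-)$ and $J_{k+1}(y^+)-J_{k+1}(y^-)$. Induction over the layers and positive homogeneity give the formula.

Each step descends one layer. The final assertion holds because averages and maxima commute with adding a common constant. ∎

### A.3 Proof of Lemma 2

(a) Let $\Psi(z)$ be the distance from $z$ to the set $\{\mu c_t:\mu\ge0,\ t\ge0\}$. This set is invariant under $\lambda\Phi$, so $\Psi(\lambda\Phi(z))\le2m\lambda\Psi(z)$. It also contains $|z'_1|e_1$. Hence both arguments of the minimum in $F_\lambda$ are at least $\Psi(z')-2m\lambda\Psi(z)$.

The machine never halts, so the $m$-th coordinate vanishes on the set. Thus $z'_m\le\Psi(z')$, and
$$F_\lambda(z,z')\le4m\lambda\Psi(z)-\Psi(z').$$
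Since $\Psi(z^0)=0$, we conclude that
$$\sum_j\rho_jF^j\le\sum_j(4m\lambda\rho_{j+1}-\rho_j)\Psi(z^{j+1})\le0 .$$

(b) For $j\le i$, the second argument of the minimum is zero. For $i<j\le i+N$, the first is zero. So $F^j=z^{j+1}_m$ throughout this range, which gives the stated values.

(c) The second argument of the minimum is at most $2\|z'\|$, and $z'_m\ge-\|z'\|$. ∎

### A.4 Proof of Lemma 3

For $k\le K$, put $d_k=1-\sum_{i<k}w_i$ and $R_k=w_k/d_k$. Then $d_k\ge\frac12+w_k$, so $0<R_k<1$ and $R_k\le2w_K$. The identity $d_{k+1}=d_k(1-R_k)$ shows that the weights are as required. The schedule is nondecreasing because $w_k$ is nondecreasing and $d_k$ decreases. For $k\ge K$ we have $v_k=-R_Kw_k$, which gives the remaining claims. ∎

### A.5 Proof of Theorem 3

Divide the walk through the states $x_i^\sigma$ into laps of length $b$, numbered from $0$. In lap $j$:

- $t^\sigma$ is reached at count $2+jb$ with probability $2^{-jb}/2$;
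- $o^\sigma$ (or $\hat o^\sigma$ if $j=0$) is reached at count $3+jb$ with probability $2^{-jb}/4$.

All three gadgets therefore reach their ports at count $h+jb$, where $h=D+3$. Put $z^0=0$ and
$$z^j=(v_{h+jb},\dots,v_{h+jb+b-1})\qquad(j\ge1).$$
By (2), lap $j$ reads $z^j$ and $z^{j+1}$. Define
$$\alpha_j=2^{-D}\max(z^{j+1}_m,0),\qquad \beta_j=(\gamma/2)^rd_{3+jb}\in(0,2^{-r}].$$
At count $3+jb$, these equal $J(g^+)-J(g^-)$ and $J(u_r)$, respectively. Thus *enter* is strictly better than *decline* if $\alpha_j<\beta_j$, and strictly worse if $\alpha_j>\beta_j$. Moreover,
$$J_{2+jb}(t^+)-J_{2+jb}(t^-)=-\tfrac12\min(\alpha_j,\beta_j).$$
With $F^j=F_2(z^j,z^{j+1})$, the advantage of the initial action $+$ over $-$ is
$$\Delta=\frac14\sum_{j\ge0}2^{-jb}\Bigl(2^{-D}F^j-\min(\alpha_j,\beta_j)\Bigr).\tag{3}$$

Every gadget path ends in $\bot$, so up to a null event $\varphi$ can be satisfied only through the lottery. A policy is therefore optimal for $\varphi$ exactly when it plays $-$, or plays $+$ and enters in every lap.

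*The machine runs forever.* Since $8m\le2^b$, Lemma 2(a) gives $\sum_j2^{-jb}F^j\le0$. If a reward-optimal policy plays $+$, then $\Delta\ge0$. By (3), this forces $\alpha_j=0<\beta_j$ for every $j$, so the policy always enters. Hence $\mathcal A_r$ is benign.

*The machine halts at time $N$.* Write $\theta=\theta_r$. Take $K=h+(N+2)b$ and $w_0=\theta/(K+1)$. Set $v_k=0$ for $k<h+b$, and prescribe the remaining increments below $K$ by
$$z^{1+t}=\theta\,2^{t-N}c_t\qquad(0\le t\le N).$$

The counters end at zero, and their sum changes by at most one per step. So the coordinates of $c_{N-i}$ sum to at most $i+1$. An increment in the corresponding block contributes to at most $(i+1)b$ of the weights $w_0,\dots,w_K$. Hence
$$w_K\le\theta+\theta\sum_{i\ge0}(i+1)2^{-i}=5\theta$$
and
$$\sum_{k\le K}w_k\le\theta+b\theta\sum_{i\ge0}(i+1)^22^{-i}=(1+12b)\theta\le\tfrac12 .$$
Lemma 3 gives a nondecreasing schedule bounded by $10\theta$, with $-50\theta^2\le v_k<0$ for $k\ge K$.

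For this schedule, $\alpha_j=0$ when $j\ne N$, while $\alpha_N=2^{-D}\theta=4\cdot2^{-r}>\beta_N$. Lemma 2(b,c) and (3) give
$$4\cdot2^{Nb}\Delta\ \ge\ 2^{-D}(\theta-250\theta^2)-2^{-r}\ \ge\ 2^{-r}>0 .$$
Every reward-optimal policy therefore plays $+$ and declines in lap $N$. It is not optimal for $\varphi$. ∎

### A.6 Proof of Theorem 4

*Construction.* Put $\lambda=1/(4m)$. Take circuits of a common depth $D$ for $4mF_\lambda(z,z')$ and $4mF_\lambda(0,z')$. Their inputs are two groups of $b+1$ numbers, with consecutive differences $z$ and $z'$. The factor $4m$ makes the coefficients integral. Let $H=D+b+1$.

For each sign $\sigma$, build a separate *side* containing both gadgets. Write $o^\sigma$ and $\hat o^\sigma$ for their outputs of sign $\sigma$ on side $\sigma$.

Each side has its own ports $p_0,\dots,p_{2H-D}$. Port $p_i$ is the first state of a path consisting of $i$ accepting states, one non-accepting state, and $2H-D-i$ further accepting states. The path then leads to $o^\sigma$. The two input groups use the pairs $(p_{i+1},p_i)$ for $0\le i\le b$ and for $H\le i\le H+b$. Every path on either side satisfies $\varphi$.

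The initial state is accepting, and its action $\sigma$ leads to a chain of $\nu$ accepting states. Each chain state continues with probability $\frac12$ and otherwise exits.

- For $\sigma=+$, the exit is $\bot$.
- For $\sigma=-$, the exit is the non-accepting state of a two-state cycle whose other state is accepting.

After the chain comes one more accepting state. With probability $\frac12$ it moves to $\hat o^\sigma$, and otherwise it moves through $H$ accepting states to $o^\sigma$.

Whatever the later choices, action $-$ satisfies $\varphi$ with probability $1$, and action $+$ with probability $2^{-\nu}$.

*Values.* If $\gamma=1$, all states on both sides and on the cycle have value $J_k=d_k$, so $-$ is strictly better. Assume from now on that $\gamma<1$. On side $\sigma$,
$$J_k(p_i)=\sum_{t<i}w_{k+t}+\gamma\sum_{i\le t<2H-D}w_{k+t}+\gamma J_{k+2H-D}(o^\sigma).$$
So the pair $(p_{i+1},p_i)$ supplies the input $(1-\gamma)w_{k+i}$.

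Let $E_k=J_k(o^+)-J_k(o^-)$. At count $k+D$, all corresponding ports on the two sides differ by the same amount, $\gamma E_{k+2H}$. Lemma 1 now gives
$$E_k=\kappa F_\lambda(z,z')+\gamma E_{k+2H},\qquad\kappa=4m(1-\gamma)2^{-D},$$
where $z,z'$ are the blocks of $b$ increments starting at $k+D$ and $k+D+H$. The same right-hand side, with $z=0$, equals $J_k(\hat o^+)-J_k(\hat o^-)$.

Put $h=\nu+2+D$, $z^0=0$, and $z^j=(v_{h+jH},\dots,v_{h+jH+b-1})$ for $j\ge1$. The branch through $\hat o^\sigma$ evaluates $F^j$ for even $j$, and the delayed branch does so for odd $j$. Unrolling the recurrence, the advantage of $+$ is
$$\Delta=2^{-\nu-1}\kappa\sum_{j\ge0}\gamma^{\lfloor j/2\rfloor}F^j-Y,\tag{4}$$
where $Y$ is the contribution of the two-state cycle. The cycle is entered at a count $k\le\nu+1$, with value $\sum_{i\ge k}\gamma^{i-k+1}w_i$. Therefore
$$0<Y\le\gamma^{-\nu}\sum_{k\ge0}\gamma^kw_k.\tag{5}$$

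*The machine runs forever.* Since $4m\lambda=1$, Lemma 2(a) applies to (4) and gives $\Delta<0$. Hence $\mathcal B_\nu$ is benign.

*The machine halts at time $N$.* Fix $\gamma<1$ and $U>0$. For an integer $i\ge0$ and a real $\theta>0$, take $K=h+(i+N+2)H$ and $w_0=\theta^2$. Prescribe
$$z^{i+1+t}=\theta\lambda^{t-N}c_t\qquad(0\le t\le N),$$
and set all other increments below $K$ to zero.

Then $w_K=\theta^2+\Lambda\theta$, where $\Lambda$ depends only on the machine. For fixed $i$ and small $\theta$, Lemma 3 gives a nondecreasing schedule bounded by $U$. Its increments from $K$ onwards are uniformly $O(\theta^2)$. Also, $w_k=\theta^2$ for $k\le i$, and $w_k\le w_K$ for all $k$.

Lemma 2(b,c), (4) and (5) yield
$$\Delta\ge\theta\left(2^{-\nu-1}\kappa\,\gamma^{(i+N)/2}-\frac{\Lambda\gamma^{\,i-\nu}}{1-\gamma}\right)-O(\theta^2).$$
Choose $i$ large enough that the bracket is positive, and then choose $\theta$ sufficiently small. We obtain $\Delta>0$, so every reward-optimal policy plays $+$. ∎

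### A.7 Proof of Theorem 2

For a given machine, let $\mathcal M_r$ have a fresh non-accepting initial state that moves with equal probability to the initial states of disjoint copies of $\mathcal A_r$ and $\mathcal B_1$. It has $n=r+n_0$ states, where $n_0$ depends only on the machine.

A reward-optimal policy is reward-optimal in both copies. It is optimal for $\varphi$ exactly when it is so in both copies. For $\theta_r\le1/(500b)$, Theorems 3 and 4 therefore give:

- if the machine runs forever, $\mathcal M_r$ is benign;
- if it halts, every valid pair for $\mathcal M_r$ has $\gamma=1$ and $U<10\theta_r$.

Fix a sound rule. By Kleene's recursion theorem, a program may use its own description. Consider a program that first converts itself into a two-counter machine. It then runs the rule on that machine's $\mathcal M_r$, successively for every $r$ with $\theta_r\le1/(500b)$. It halts as soon as the rule returns $\gamma<1$ or $U\ge10\theta_r$.

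If this program halted, its machine would halt too, and the rule's last output would be invalid. So the program runs forever. All these $\mathcal M_r$ are thus benign, and on each of them the rule returns $\gamma=1$ and
$$U<10\theta_r=\bigl(10\cdot2^{D+2+n_0}\bigr)2^{-n},$$
where $D$ is the depth in Definition 3. ∎

### A.8 Proof of Theorem 5

*Construction.* Let $\psi$ be a CNF formula in $m$ variables, and let $r\ge1$. On inputs $y,y'$, define
$$f_1=2^{r+1}(y-y')-y,\qquad f_{i+1}=2|f_i|-y .$$
Give the $i$-th variable the value $f_i$, and its negation the value $-f_i$. Let $f$ be the minimum over clauses of the maximum literal value. If $f>0$ at some input, setting variable $i$ to true exactly when $f_i>0$ satisfies $\psi$.

Repeated doubling needs only constant width, so $f$ has a circuit with $O(r)+\mathrm{poly}(|\psi|)$ gates. Let $D$ be its depth. Attach its gadget to the ladder ports $(l_1,l_0)$ and $(l_2,l_1)$.

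The initial state is accepting. Its action $\sigma$ leads through a chain of $\nu$ accepting states to $o^\sigma$, and each chain state exits with probability $\frac12$. For $\sigma=-$, the exit is $\top$. For $\sigma=+$, it is the first of $\ell$ accepting states $q_0,\dots,q_{\ell-1}$, where $q_i\to\{q_{i+1},q_0\}$ and $q_\ell=\bot$. Set
$$h=\nu+1+D,\qquad \ell=\nu+D+m+h+2(r+m+1)+1 .$$

The time $\tau$ from $q_0$ to $\bot$ is almost surely finite. So action $+$ has satisfaction probability $0$, and action $-$ has $1-2^{-\nu}$, whatever the later choices.

Since $J_k(\top)-J_k(q_0)=\mathbb E[d_{k+\tau}]$, the advantage of $+$ is
$$\Delta=2^{-\nu-D}f(w_h,w_{h+1})-Y,\qquad 0<Y\le\mathbb E[d_\tau].$$
This does not depend on $\gamma$, because $\bot$ is the only non-accepting state.

*Unsatisfiable formulas.* Here $f\le0$ everywhere. Thus $\Delta<0$ for all schedules, and the MDP is benign.

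*Satisfiable formulas.* Represent a satisfying assignment by signs $\sigma_i\in\{-1,1\}$. Put $\xi_{m+1}=0$ and $\xi_i=\sigma_i(1+\xi_{i+1})/2$. By downward induction, for $i\le m$ the number $\xi_i$ is an odd multiple of $2^{-(m+1-i)}$ in $(-1,1)$. Hence $\sigma_i\xi_i\ge2^{-m}$ and $\xi_{i+1}=2|\xi_i|-1$.

Use the constant schedule
$$R=2^{-r-1}(1+\xi_1)\in[2^{-r-m-1},2^{-r}].$$
Then $w_h-w_{h+1}=Rw_h$, so $f_i=w_h\xi_i$ for all $i$. Since $w_h=R(1-R)^h$ and $R\le\frac12$, it follows that
$$f\ge2^{-m}w_h\ge2^{-m-h}R .$$

The event $\tau=t$ requires the last $\ell$ steps all to advance, so it has probability at most $2^{-\ell}$. Therefore $Y\le2^{-\ell}\sum_t(1-R)^t\le2^{-\ell}/R$. By the choice of $\ell$,
$$\Delta\ge2^{-\nu-D-m-h}R-2^{-\ell}/R>0 ,$$
and every reward-optimal policy plays $+$.

Finally, $n=O(r+\nu)+\mathrm{poly}(|\psi|)$, with absolute constants. Taking $r$ to be a sufficiently large polynomial in $|\psi|$ gives a polynomial-time reduction with $r\ge cn$, for an absolute $c>0$. Thus $R\le2^{-cn}$. ∎
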